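# Confidence intervals for misspecified Cox models in event-driven trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials with a time-to-event endpoint are usually analyzed once a planned number $D$ of events has occurred. If proportional hazards is in doubt, the hazard ratio can be reported with the robust Wald confidence interval (CI) of Lin and Wei or the robust likelihood CI of Shao and Guo. Both assume independent observations, and a common stopping date determined by the outcomes breaks this assumption. Under a correct model this does no harm. We show that under a misspecified model it changes the first-order asymptotics.

For bounded, time-fixed covariates and under regularity conditions on the risk sets, we derive the limit distribution of the estimator as $D\to\infty$, allowing staggered entry and rare events. The robust CIs remain valid for a random target, the hazard ratio at the realized stopping date, but they can undercover every fixed parameter. Consider a balanced two-arm trial with rare events, a fraction $q$ of which are expected in the experimental arm. For the hazard ratio at the date when $D$ events are expected, the worst limiting coverage of an upper limit with critical value $z$ is $\Phi(z\sqrt q)\,\Phi(z\sqrt{1-q})$. At $q=0.1$ this is 0.71 for a nominal 0.975. If the target varies smoothly with $D$, one extra model fit repairs both CIs.

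Without smoothness the repair can have a price, which we determine. Given an attainable bound on how fast the target can increase, we find the smallest distance above the estimator at which an asymptotically valid upper limit can be placed. In the trial above the bound is automatic, and the distance is 4.95 standard errors instead of 1.96, even when the hazards are proportional. This price vanishes if about $z\sqrt D$ further events are observed.

## 1 Introduction

When the Cox model is wrong, the maximum partial likelihood estimator (MPLE) converges to a value that depends on the length of follow-up (Struthers and Kalbfleisch[1], 1986; Xu and O'Quigley[2], 2000). Lin and Wei[3] (1989) showed that the sandwich variance gives valid Wald CIs for this value. Shao and Guo[4] (2025) recently used the same variance to calibrate the partial likelihood ratio, with the aim of improving the CI when events are few or the treatment is very effective.

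Their motivating example is the HIV prevention trial HPTN 084 (Delany-Moretlwe et al[5], 2022), which had 4 infections on cabotegravir and 36 on the control regimen. Their numerical study of rare events uses a trial that stops at the 20th event. In such an event-driven trial, every participant's censoring time depends on the outcomes of the others, so the theory of Lin and Wei does not apply. Under proportional hazards this is known to be harmless (Sellke and Siegmund[6], 1983; Bilias, Gu and Ying[7], 1997), and that numerical study is carried out under proportional hazards.

The difficulty appears when a robust CI is actually needed. The date of the $D$th event fluctuates by the time it takes to collect about $\sqrt D$ events. If the treatment effect changes over time, the limit of the MPLE moves during this period by an amount of order $D^{-1/2}$, which is the order of the standard error. The sandwich variance misses this movement. Moreover, about half of all trials stop before the date at which $D$ events are expected. The parameter attached to that date then depends on events that nobody has seen.

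The first of these effects is classical in simpler settings. A random cut-off adds a term to the trimmed mean (Stigler[8], 1973) and to sums of induced order statistics (Bhattacharya[9], 1974). For simultaneous entry without dropout, the term is implicit in the theory of rank statistics under fixed alternatives (Pyke and Shorack[10], 1968). Related work treats the power of log-rank tests under non-proportional hazards (Yung and Liu[11], 2020) and a different term that the sandwich omits, due to estimated weights (Morita et al[12], 2026). Our lower bound follows the idea of Low[13] (1997) and Armstrong and Kolesár[14] (2018) of asking how short a CI can be at a smooth distribution if it must also be valid at rough ones. We are not aware of earlier results on the worst-case coverage of robust Cox CIs in event-driven trials, or on the best possible correction.

In this article we study these questions for bounded, time-fixed covariates, under conditions C1–C3 below. We first expand the MPLE without any smoothness of the hazards (Theorem 1). When the target changes smoothly, this gives corrected Wald and likelihood CIs (Theorem 2). When only attainable bounds on its rate of change are known, we find the worst-case coverage of the usual limits (Theorem 3). Our main result is the sharp critical value for any asymptotically valid upper limit (Theorem 4). For two-arm trials with rare events the constants are explicit, and in the Poisson model we obtain an exact limit for every $D$ (Theorem 5).

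## 2 Notation and results for a fixed analysis date

Participant $i$ enters at calendar date $R_i\ge0$ and leaves after a time $T_i$ on study, with an event ($\delta_i=1$) or without one. The covariate vector is $Z_i\in\mathbb R^p$. The vectors $O_i=(R_i,T_i,\delta_i,Z_i)$, $i=1,\dots,n$, are independent with a common law $P$, which may depend on $n$. Entry need not be independent of outcome. At date $c$ the event and at-risk indicators are
$$\delta_i(c)=\delta_iI\{R_i+T_i\le c\},\qquad Y_i(t;c)=I\{T_i\ge t,\ R_i+t\le c\}.$$

For a participant $i$ with $\delta_i(c)=1$, let
$$S_i=\sum_jY_j(T_i;c)e^{\beta^TZ_j},\qquad p_{ij}=Y_j(T_i;c)e^{\beta^TZ_j}/S_i,\qquad \hat e_i=\sum_jp_{ij}Z_j .$$
With $a^{\otimes2}=aa^T$, the score, the information and the score residuals are
$$U(\beta,c)=\sum_i\delta_i(c)(Z_i-\hat e_i),\qquad J(\beta,c)=\sum_i\delta_i(c)\sum_jp_{ij}(Z_j-\hat e_i)^{\otimes2},$$
$$\hat w_j(\beta,c)=\delta_j(c)(Z_j-\hat e_j)-\sum_i\delta_i(c)p_{ij}(Z_j-\hat e_i).$$

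In the population, let $y_c(t)=EY(t;c)$ and $F_c(t)=P\{\delta(c)=1,T\le t\}$, and put
$$s_c(\beta,t)=E\{Y(t;c)e^{\beta^TZ}\},\qquad e_c(\beta,t)=E\{Y(t;c)e^{\beta^TZ}Z\}/s_c(\beta,t).$$
The target of an analysis at date $c$ is the root $\beta(c)$ of
$$\Psi(\beta,c)=E[\delta(c)\{Z-e_c(\beta,T)\}].$$

For fixed $c$, Lin and Wei showed that the MPLE is asymptotically normal around $\beta(c)$, with variance estimated by $J^{-1}(\sum\hat w_j^{\otimes2})J^{-1}$. Shao and Guo showed that the likelihood ratio statistic $2\Delta$ for a subvector $\varphi$ converges to a weighted sum of chi-square variables, and inverted the rescaled test. The next section contains proofs of the fixed-date facts that we need.

Let $D\to\infty$ be the planned number of events and $\pi=D/n$. We allow $\pi\to0$. Let $\mu(c)=nP\{\delta(c)=1\}$ be the expected number of events by date $c$, and let $c(h)$ be the first date with
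$$\mu\{c(h)\}=D+h\sqrt D .$$
The parameter determined by the design is $\beta^*=\beta(c^*)$, where $c^*=c(0)$. We omit the argument $\beta$ when it equals $\beta^*$. Define
$$w(c)=\delta(c)\{Z-e_c(T)\}-\rho(c),\qquad \rho(c)=\int\frac{Y(t;c)e^{\beta^{*T}Z}}{s_c(t)}\{Z-e_c(t)\}\,dF_c(t).$$
Then $E\rho(c)=0$ and $Ew(c)=\Psi(\beta^*,c)$.

A *window* is an interval $[c(-M),c(M)]$ with $M$ fixed. We assume the following for some constant $K$.

**C1.** $|Z|\le K$, the function $\mu$ is continuous, and $\{\mu(\infty)-D\}/\sqrt D\to\infty$.

**C2.** For every window, for large $n$ and uniformly over $c\le c'$ in the window,
$$\int\frac{dF_c}{y_c}\le K\pi,\qquad n\int\Big(1-\frac{y_c}{y_{c'}}\Big)dF_c\le K\{\mu(c')-\mu(c)\}+o(\sqrt D).$$

**C3.** The root $\beta^*$ exists, $|\beta^*|\le K$, and $-\pi^{-1}\partial_\beta\Psi(\beta^*,c^*)$ converges to a positive definite matrix $A$. The covariance matrix of
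$$W_n=D^{-1/2}\sum_iA^{-1}w_i(c^*),\qquad H_n=D^{-1/2}\sum_i\{\pi-\delta_i(c^*)\}$$
converges to a positive definite matrix $\Sigma=\begin{pmatrix}V&\gamma\\ \gamma^T&\tau^2\end{pmatrix}$.

Here $V/D$ is the Lin–Wei variance and $\tau^2=\lim(1-\pi)$. The summands are bounded, so $(W_n,H_n)$ converges in distribution to $(W,H)\sim N(0,\Sigma)$.

The first part of C2 says that the cumulative hazard is of the order of the event probability. The second says that risk sets do not grow much faster than events accrue. If entry is independent of $(T,\delta,Z)$, with distribution function $G$, then $y_c(t)$ and $dF_c(t)$ depend on $c$ only through a factor $G(c-t)$, and the second part holds with $K=1$.

With dependent entry, C2 holds for a larger constant if the dates stay bounded, $dF_c\le K\pi y_c\,dt$, and $\mu$ grows at rate at least $D/K$. This follows from $\int(y_{c'}-y_c)\,dt\le c'-c$.

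## 3 Asymptotic distribution of the estimator in an event-driven trial

We first treat a fixed date, then bound the effect of moving the date, and finally insert the random date. Throughout, $C$ is a generic constant and dates lie in a window.

### 3.1 A fixed date

Take $\beta=\beta^*$ and let
$$\psi_{ij}=\delta_i(c)Y_j(T_i;c)e^{\beta^{*T}Z_j}\{Z_j-e_c(T_i)\}/s_c(T_i).$$
Condition on $O_i$, with $\delta_i(c)=1$ and $T_i=t$, and write $\nu=ny_c(t)$. The number $N$ of other participants at risk is binomial, and $E(1+N)^{-1}\le1/\nu$. Conditioning on $N$ gives $E|\hat e_i-e_c(t)|^2\le C/\nu$. We also have the identity
$$\hat e_i-e_c(t)=n^{-1}\sum_j\psi_{ij}+\{\hat e_i-e_c(t)\}\Big\{1-\frac{S_i}{ns_c(t)}\Big\}.$$
If $\nu\ge1$, the last factor has second moment at most $C/\nu$, and $|\psi_{ii}|/n\le C/\nu$. Therefore
$$E\Big|\hat e_i-e_c(t)-n^{-1}\sum_{j\ne i}\psi_{ij}\Big|\le\frac C\nu,\qquad E\sum_j\Big|p_{ij}(Z_j-\hat e_i)-\frac{\psi_{ij}}nI\{j\ne i\}\Big|\le\frac C{\sqrt\nu}.\tag1$$
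If $\nu<1$, both left sides are at most $C$, so (1) holds in that case too.

We sum these bounds over events. By C2 and the Cauchy–Schwarz inequality,
$$n\int\frac{dF_c}{ny_c}=O(1),\qquad n\int\frac{dF_c}{\sqrt{ny_c}}=O(\sqrt D).\tag2$$
For $i\ne j$ we have $E(\psi_{ij}\mid O_i)=0$, $E(\psi_{ij}\mid O_j)=\rho_j(c)$ and $E|\psi_{ij}|^2\le C\pi$. The kernel $\psi_{ij}-\rho_j(c)$ is thus degenerate, and $n^{-1}\sum_{i\ne j}\{\psi_{ij}-\rho_j(c)\}$ has bounded variance. The first bound in (1) now gives
$$U(\beta^*,c)=\sum_iw_i(c)+O_p(1).\tag3$$

Conditioning on $O_j$ gives $E|n^{-1}\sum_{i\ne j}\psi_{ij}-\rho_j(c)|\le C\sqrt{\pi/n}$. With the second bound in (1), this yields
$$\sum_j|\hat w_j(\beta^*,c)-w_j(c)|=O_p(\sqrt D).\tag4$$

Each summand of $J$ differs in mean from its population version by at most $C/\sqrt\nu$. Hence $J(\beta^*,c^*)/D\to A$ in probability. Finally, $|w_j(c)|\le C$, and for bounded $\beta$ we have $|\hat w_j(\beta,c)|\le C\{1+\sum_i\delta_i(c)/S_i\}$. By (2),
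$$\sup_{|\beta|\le K+1}\max_j|\hat w_j(\beta,c)|=O_p(1).\tag5$$

### 3.2 Moving the date

Let $c\le c'$ and $f=1-y_c/y_{c'}$. For an event $i$ observed by date $c$, let $\hat f_i$ be the fraction of its risk set at date $c'$ that was absent at date $c$. Put
$$\Omega(c,c')=\sum_i\{\delta_i(c')-\delta_i(c)\}+\sum_i\delta_i(c)\hat f_i .$$

Give the vector $(\hat w_1,\dots,\hat w_n)$ the norm $\sum_j|\hat w_j|$. Each event contributes a bounded term to $U$, to $J$ and to this vector. That term is a Lipschitz function of $(p_{i1},\dots,p_{in})$ in total variation. Between $c$ and any date up to $c'$, this probability vector moves by at most $C\hat f_i$. Hence all three quantities change by at most $C\Omega(c,c')$, uniformly in $|\beta|\le K+1$. For the same reason, replacing $\beta$ by $\beta'$ changes them by at most $C|\beta-\beta'|$ per event.

Given that $N$ others are in the risk set at date $c'$, the number of newcomers is binomial with parameters $N$ and $f(T_i)$. So the positive part of $\hat f_i-f(T_i)$ has conditional mean at most $[f(T_i)/\{ny_c(T_i)\}]^{1/2}$. Its sum over events has mean at most
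$$\Big(n\int f\,dF_c\Big)^{1/2}\Big(\int\frac{dF_c}{y_c}\Big)^{1/2}=O(D^{1/4}).$$
The remaining parts of $\Omega$ are sums of independent variables in $[0,1]$ with total mean $O(\sqrt D)$, and hence have standard deviation $O(D^{1/4})$. By C2,
$$\Omega(c,c')\le(1+K)\{\mu(c')-\mu(c)\}+o_p(\sqrt D).\tag6$$

The same total variation argument applies in the population, with the density $Y(t;c)e^{\beta^TZ}/s_c(\beta,t)$ in place of $p_{ij}$ and $f$ in place of $\hat f_i$. It gives
$$nE|w(c')-w(c)|+n|\partial_\beta\Psi(\beta,c')-\partial_\beta\Psi(\beta,c)|\le C\{\mu(c')-\mu(c)\}+o(\sqrt D).\tag7$$
Since $w$ is bounded, $\sum_i\{w_i(c)-w_i(c^*)\}$ has variance $O(\sqrt D)$.

Now cut the window at the finitely many dates $c(j\epsilon)$. Use (3) at these dates, use (6) and (7) between them, and let $\epsilon\to0$ after $n\to\infty$. Uniformly over the window,
$$U(\beta^*,c)=\sum_iw_i(c^*)+n\Psi(\beta^*,c)+o_p(\sqrt D),\qquad \frac{J(\beta,c)}D=A+O_p(|\beta-\beta^*|)+o_p(1).\tag8$$

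### 3.3 The random date

Both $U$ and $\Psi$ are gradients of concave functions. By (7), the root $\beta(c)$ therefore exists throughout the window, and the *drift*
$$d_n(h)=\sqrt D\,[\beta\{c(h)\}-\beta^*]$$
satisfies, uniformly for bounded arguments,
$$d_n(h)=A^{-1}n\Psi\{\beta^*,c(h)\}/\sqrt D+o(1),\qquad |d_n(h')-d_n(h)|\le C|h'-h|+o(1).\tag9$$
By (8), the MPLE at date $c(h)$ equals $\beta^*+D^{-1/2}\{W_n+d_n(h)+o_p(1)\}$, uniformly for bounded $h$.

The number of events by date $c(h)$ is $D+\sqrt D\{h-H_n+o_p(1)\}$, and it is monotone in $h$. So event number $D+\lfloor v\sqrt D\rfloor$ occurs at date $c\{H_n+v+o_p(1)\}$, uniformly for bounded $v$. Let $\hat\beta_v$ be the MPLE at this date. Write $\hat c$ for the date of the $D$th event, and put $\hat\beta=\hat\beta_0$, $\hat A=J(\hat\beta,\hat c)/D$ and $\hat w_i=\hat w_i(\hat\beta,\hat c)$.

It remains to check the residuals. At a grid date $c$, (4) and the Lipschitz bound in $\beta$ give $\sum_i|\hat w_i(\hat\beta,c)-w_i(c)|=O_p(\sqrt D)$. By (7) we may replace $w_i(c)$ by $w_i(c^*)$, and by (5) the corresponding sum of squares is also $O_p(\sqrt D)$. Moving from the preceding grid date to $\hat c$ changes the residual vector by at most $C\epsilon\sqrt D+o_p(\sqrt D)$ in the sum norm, and hence in the Euclidean norm. Letting $\epsilon\to0$ completes the proof of our first result.

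*Theorem 1.* Under C1–C3, uniformly for bounded $v$,
$$\sqrt D(\hat\beta_v-\beta^*)=W_n+d_n(H_n+v)+o_p(1).$$
Moreover, $\sqrt D\{\hat\beta-\beta(\hat c)\}=W_n+o_p(1)$, $\hat A\to A$ in probability, and $\sum_i|\hat w_i-w_i(c^*)|^2=o_p(D)$. In particular, $D$ times the sandwich estimator converges in probability to $V$.

By (8) the log partial likelihood is asymptotically quadratic. For a subvector $\varphi$ and a tested value $\varphi_0$ within $O(D^{-1/2})$ of $\varphi^*$, it follows that
$$2\Delta=D(\hat\varphi-\varphi_0)^T\{(A^{-1})_{11}\}^{-1}(\hat\varphi-\varphi_0)+o_p(1),\tag{10}$$
uniformly in $\varphi_0$, where the subscript 11 denotes the block belonging to $\varphi$. For scalar $\varphi$, the robust likelihood and robust Wald limits therefore agree up to $o_p(D^{-1/2})$. We call both the *robust limits*. By Theorem 1 they have nominal limiting coverage for the random target $\varphi(\hat c)$.

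## 4 Confidence intervals

### 4.1 A correction when the drift is linear

Suppose that, for some vector $\kappa$,
$$d_n(h)\to\kappa h\quad\text{for every }h.\tag{11}$$
This holds for a fixed law if $\pi$ converges and $\beta(c)$ is a continuously differentiable function of $\log\mu(c)$ near the limiting date. The vector $\kappa$ is then the derivative. It is zero under a correct model.

By Theorem 1, $\sqrt D(\hat\beta-\beta^*)$ converges to $W+\kappa H$, whose variance is
$$V_\kappa=V+\kappa\gamma^T+\gamma\kappa^T+\tau^2\kappa\kappa^T .$$

To estimate $\kappa$, fix $v>0$ and refit the model to the data as they stood about $v\sqrt D$ events earlier. Put
$$\hat\kappa=\frac{\sqrt D(\hat\beta-\hat\beta_{-v})}v,\qquad \hat V_\kappa=\frac1D\sum_{i=1}^n\big[\hat A^{-1}\hat w_i+\hat\kappa\{\pi-\delta_i(\hat c)\}\big]^{\otimes2}.$$
The term $W_n$ cancels in $\hat\kappa$, so $\hat\kappa$ is consistent. Only $O_p(\sqrt D)$ of the indicators $\delta_i(\hat c)$ differ from $\delta_i(c^*)$. Hence Theorem 1 shows that the cross-products of $\hat A^{-1}\hat w_i$ and $\pi-\delta_i(\hat c)$, summed and divided by $D$, give a consistent estimator $\hat\Sigma$. Together with (10), this proves the following.

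*Theorem 2.* Assume C1–C3 and (11). Then $\sqrt D(\hat\beta-\beta^*)$ converges to $N(0,V_\kappa)$, and $\hat V_\kappa$ is consistent for $V_\kappa$. The statistic $2\Delta$ at $\varphi^*$ converges to a weighted sum of independent $\chi^2_1$ variables, whose weights are the eigenvalues of $(V_\kappa)_{11}\{(A^{-1})_{11}\}^{-1}$. The Wald and likelihood CIs computed with $\hat V_\kappa/D$ in place of the sandwich estimator have nominal limiting coverage for $\varphi^*$.

Suppose $\varphi$ is scalar and $(V_\kappa)_{11}>V_{11}$. Then the uncorrected two-sided CIs undercover every non-random target, because a normal law gives an interval of fixed length the most mass when it is centered at the mean. Redefining the parameter does not help.

### 4.2 Changing the unobserved future

From now on $\varphi$ is the first coordinate of $\beta$, and $W$, $d_n$ and $\kappa$ denote first coordinates. Let $\sigma^2=V_{11}$, let $a^T$ be the first row of $A^{-1}$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$, with $\alpha<1/2$.

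By (9), every subsequence of $d_n$ has a further subsequence that converges locally uniformly to a Lipschitz function $d$ with $d(0)=0$. We say that the drift has *slope at most* $b$ if all difference quotients of all such limits are at most $b$. Lower bounds on the slope are defined in the same way.

We need to know which slopes can occur. A participant is *under observation* at date $c$ if $R\le c<R+T$. If this participant had an event immediately afterwards, the risk set would be the group $\{R'\le R,\ T'>c-R\}$. Let $y^+$ be the probability of this group, and let $e^+$ be its mean covariate under the weights $e^{\beta^{*T}Z'}$. Call $b$ *attainable* if, for every $h$, there are sets $B_n$ of participants under observation at $c(h)$ such that
$$\liminf P(B_n)>0,\qquad E\{a^T(Z-e^+)\mid B_n\}\to b .$$

Fix $u\ge0$ and attainable values $b_1,b_2$, with sets $B^1,B^2$ at the date $c_0=c(-u)$. We construct a law $P'$ that differs from $P$ only after $c_0$.

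The group defining $y^+$ contains everyone under observation who entered no later than $R$. So the participants under observation with $y^+<D^{-1/8}$ have probability at most $D^{-1/8}$. Remove them from $B^1$ and $B^2$. Next choose $\eta=\eta_n>0$ so small that each of the following is at most $n^{-2}$:

- the probability that $c_0<R+T\le c_0+\eta$;
- the integral $\int(1-y_{c_0}/y_{c_0+\eta})\,dF_{c_0}$;
- the probability of an entry date $R$ for which the group $\{R<R'\le R+\eta\}\cup\{c_0-R<T'\le c_0-R+\eta\}$ has probability above $1/n$.

This is possible because, for fixed $n$, all three tend to zero with $\eta$. Remove the participants described in the first and third items from $B^1$ and $B^2$ as well. The removals do not change $b_1$ or $b_2$.

By independent randomization, mark members of $B^1$ with total probability $u\sqrt D/n$, and members of $B^2$ with total probability $D^{5/8}/n$. Use a constant marking probability within each set, and give nobody both marks. Give the first kind an event at a uniform date in $(c_0,c_0+\eta/2)$, and the second kind an event at a uniform date in $(c_0+\eta/2,c_0+\eta)$. Leave everyone else unchanged. This defines $P'$, which satisfies C1. For large $n$, any given window of $P'$ ends before $c_0+\eta$.

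To check C2, consider three kinds of events.

- For events before $c_0$, the probability of the risk set stays between $y_{c_0}$ and $y_{c_0+\eta}$ at dates after $c_0$. Its growth is negligible by the choice of $\eta$.
- Unmarked events in $(c_0,c_0+\eta]$ have probability at most $n^{-2}$. Marking reduces every risk set by a factor $1-o(1)$ at most, so their contribution to the first integral in C2 remains $O(\pi)$.
- For a marked event, the risk set differs from the group defining $y^+$ by a set of probability $O(D^{-3/8})$. This is a fraction $O(D^{-1/4})$ of that group. Marked events therefore add $o(\pi)$ to the first quantity in C2 and $o(\sqrt D)$ to the second.

Thus C2 holds with a larger constant. The last item also shows that a marked event has residual $Z-e^++o(1)$. Writing primes for quantities under $P'$, we obtain for $h\ge-u$
$$a^Tn\Psi'\{\beta^*,c'(h)\}/\sqrt D=d_n(-u)+b_1\{u+\min(h,0)\}+b_2\max(h,0)+o(1).$$

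By (7), the quantities defining $A$ and $\Sigma$ at $\beta^*$ are, under either law, within $o(1)$ of their common values at $c_0$. The root under $P'$ is then within $O(D^{-1/2})$ of $\beta^*$. Moving $\beta$ by this amount changes $w$ by $O[\{\delta(c)+\pi\}/\sqrt D]$, so C3 holds with the same limits. Solving $\Psi'=0$ as in (9) gives the following.

*Lemma 1.* Assume C1–C3, let $u\ge0$, and let $b_1,b_2$ be attainable. There is a sequence $P'$ satisfying C1–C3, with the same $A$ and $\Sigma$, such that:

(a) samples from $P$ and $P'$ can be coupled to agree up to date $c(-u)$;

(b) up to $o(1)$, the drift of $P'$ has the same increments as $d_n$ to the left of $-u$, slope $b_1$ on $(-u,0)$, and slope $b_2$ on $(0,\infty)$;

(c) $\sqrt D\{\varphi^*(P')-\varphi^*(P)\}=d_n(-u)+b_1u+o(1)$.

### 4.3 Worst-case coverage of the robust limits

Along a subsequence with $d_n\to d$, the coverage of the robust upper limit tends to $\Pr\{W+d(H)\ge-z_\alpha\sigma\}$. If the slope lies in $[b_-,b_+]$, then $d(h)\ge\min(b_-h,b_+h)$. Lemma 1 with $b_1=b_+$ and $b_2=b_-$ gives equality for all $h\ge-u$, and $u$ can be as large as we like. This proves the next theorem.

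*Theorem 3.* Assume C1–C3 and that the drift has slope in $[b_-,b_+]$. The coverage of $\varphi^*$ by the robust upper limit has limit inferior at least
$$\Pr(W+b_-H\ge-z_\alpha\sigma,\ \ W+b_+H\ge-z_\alpha\sigma).$$
If $b_-$ and $b_+$ are attainable, this is the infimum over sequences that satisfy the same assumptions with the same $\Sigma$.

### 4.4 The smallest valid critical value

We now consider arbitrary procedures. To include the option of continuing the trial, suppose that the data are observed until event number $D+\lfloor\ell\sqrt D\rfloor$, where $\ell\ge0$. The target is still $\varphi^*$, and $\hat\varphi$ is still the MPLE at the $D$th event.

Fix $b$. Call an upper limit $\bar\varphi$ *honest* if $\limsup\Pr(\bar\varphi<\varphi^*)\le\alpha$ along every sequence that satisfies C1–C3 and whose drift has slope at most $b$. We ask how close to $\hat\varphi$ an honest limit can be when the true drift happens to be linear. Define
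$$Q(k)=\max\Big[\Pr(W+\kappa H<-k),\ \ \sup_{u\ge0}\Pr\{H<-u-\ell,\ \ W+\kappa H<(b-\kappa)u-k\}\Big].$$

The pair $(W,H)$ has a positive density, and the second probability is at most $\Phi(-u)$. So the supremum is attained, and $Q$ is continuous in all its parameters and decreases strictly in $k$ from 1 to 0. The equation $Q(k)=\alpha$ therefore has a unique root $k^*=k^*(\alpha,\kappa,b,\Sigma)$, which is continuous in its arguments.

**Lower bound.** Let $P$ satisfy (11) with $\kappa\le b$, and let $b$ be attainable. Apply Lemma 1 with $b_1=b_2=b$. The drift of $P'$ has slope at most $b$, and its target exceeds $\varphi^*(P)$ by $\{(b-\kappa)u+o(1)\}/\sqrt D$. If observation ends by date $c(-u)$, the two coupled trials report the same limit. By Section 3.3, this event is asymptotically $\{H_n<-u-\ell\}$. Hence, for every $k$,
$$\Pr\nolimits_{P'}\{\bar\varphi<\varphi^*(P')\}\ge\Pr\{H<-u-\ell,\ W+\kappa H<(b-\kappa)u-k\}-\Pr\nolimits_P(\bar\varphi>\hat\varphi+k/\sqrt D)+o(1).$$
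Under $P$ itself, the same inequality holds with $\Pr(W+\kappa H<-k)$ as the first term on the right. For an honest limit the left sides are at most $\alpha+o(1)$, so
$$\liminf\Pr\nolimits_P(\bar\varphi>\hat\varphi+k/\sqrt D)\ge Q(k)-\alpha.\tag{12}$$

**A limit that approaches the bound.** Fix $0<\epsilon<\alpha/2$, and let $L=z_{\epsilon/2}$ and $M=2L+1$. Compute the recent path of the estimator and the slope of its chord:
$$g(v)=\sqrt D(\hat\varphi_v-\hat\varphi_\ell)\quad(-M\le v\le\ell),\qquad \tilde\kappa=-g(-M)/(M+\ell).$$
Call the path *straight* if it stays within $\epsilon$ of the chord. Let $\bar\varphi_\epsilon=\hat\varphi+\hat k/\sqrt D$, where
$$\hat k=\begin{cases}\displaystyle\max_{|\kappa'-\tilde\kappa|\le4\epsilon}k^*(\alpha-2\epsilon,\kappa',b,\hat\Sigma)+2\epsilon&\text{if the path is straight},\\[2mm] z_\epsilon\hat\sigma+|b|L+2\sup_v|g(v)|&\text{otherwise}.\end{cases}$$

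To prove honesty, pass to a subsequence with $d_n\to d$. By Theorem 1, the path converges to $d(H+v)-d(H+\ell)$, jointly with the estimation error $W+d(H)$. By the portmanteau theorem, it suffices to bound the probability of $W+d(H)+\hat k\le0$ in this limit, with each case below taken as a closed set.

The event $|H|\ge L$ has probability at most $\epsilon$. So suppose $|H|\le L$.

Consider first the second choice of $\hat k$. If $H\le0$, the slope bound gives $-d(H)\le|b|L$. If $H>0$, then $-d(H)=g(-H)-g(0)\le2\sup|g|$. In both cases a failure requires $W\le-z_\epsilon\sigma$, which has probability $\epsilon$.

Now let $\mathcal H$ be the closed set of $h\in[-L,L]$ such that $d$ is within $\epsilon$ of its chord on $I_h=[h-M,h+\ell]$. The limiting path is straight exactly when $H\in\mathcal H$. If $\mathcal H$ is empty we are done. Otherwise let $h_1$ be its largest point, and let $\kappa_1$ be the slope of the chord on $I_{h_1}$. Both are non-random.

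Every $I_h$ contains $[-L-1,-L]$. So for each $h\in\mathcal H$, the slope of the chord is within $2\epsilon$ of $d(-L)-d(-L-1)$, and hence within $4\epsilon$ of $\kappa_1$. On the event $H\in\mathcal H$ we therefore have $\hat k\ge k_1+2\epsilon$, where $k_1=k^*(\alpha-2\epsilon,\kappa_1,b,\Sigma)$. Also $\mathcal H\subset I_{h_1}$. There are two cases.

- If $h_1+\ell\ge0$, then $0\in I_{h_1}$ and $d(H)\ge\kappa_1H-2\epsilon$. A failure requires $W+\kappa_1H\le-k_1$.
- If $h_1+\ell=-u<0$, then $H\le-u-\ell$, and
$$d(H)\ge d(-u)+\kappa_1(H+u)-2\epsilon\ge\kappa_1H-(b-\kappa_1)u-2\epsilon .$$
A failure requires $W+\kappa_1H\le(b-\kappa_1)u-k_1$ as well.

In either case the probability is at most $\alpha-2\epsilon$, by the definition of $k_1$. The three contributions add up to $\alpha$, so $\bar\varphi_\epsilon$ is honest.

Under (11), the path is straight with probability tending to one, and $\tilde\kappa\to\kappa$. Continuity of $k^*$ and (12) now give our main result.

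*Theorem 4.* Fix $b$ and $\ell\ge0$. Let $P$ satisfy C1–C3 and (11), with $\kappa\le b$.

(a) If $b$ is attainable, then for every honest upper limit $\bar\varphi$ and every $k<k^*$,
$$\liminf\Pr\nolimits_P(\bar\varphi>\hat\varphi+k/\sqrt D)\ge Q(k)-\alpha>0 .$$

(b) Each $\bar\varphi_\epsilon$ is honest, and is within $O_p(D^{-1/2})$ of $\hat\varphi$ along every sequence satisfying C1–C3. Under $P$, $\sqrt D(\bar\varphi_\epsilon-\hat\varphi)$ converges in probability to a constant, which tends to $k^*$ as $\epsilon\to0$.

The proof of (b) is unchanged if $b$ is replaced by a consistent estimator of a valid slope bound.

For an analysis at the fixed date $c^*$, Section 3 shows that the critical value $z_\alpha\sigma$ is valid along every sequence satisfying C1–C3. In an event-driven trial with $\ell=0$, the value $k^*$ can be much larger even under a correct model. On the other hand, if $\ell\ge z_\alpha\tau$, then $\Pr(H<-u-\ell)\le\alpha$ for all $u\ge0$. In that case $k^*=z_\alpha(V_\kappa)_{11}^{1/2}$, which is the critical value of Theorem 2. Thus observing $z_\alpha\sqrt{D(1-\pi)}$ further events removes the asymptotic cost of not assuming smoothness.

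## 5 Two-arm trials with rare events

### 5.1 Explicit constants

Let $Z\in\{0,1\}$ indicate the experimental arm. Call a sequence of trials *balanced with rare events* if it satisfies C1, C2 and the following:

- $\pi\to0$, and $P\{Z=1\mid\delta(c^*)=1\}\to q\in(0,1)$;
- $P(Z=1\mid R,\,T\ge t)\to1/2$ uniformly over $R+t\le c(M)$, for every $M$;
- the fraction under observation at each $c(h)$ stays away from zero.

This formalizes the setting of Section 5.2 of Shao and Guo, without proportional hazards. The laws constructed in Lemma 1 stay in this class, because the marking probabilities tend to zero.

Here $e_c(\beta,t)\to e^\beta/(1+e^\beta)$ uniformly. Hence $e^{\varphi^*}\to\theta=q/(1-q)$ and $w(c^*)=\delta(c^*)\{Z-q+o(1)\}+O(\pi)$. So C3 holds with
$$A=q(1-q),\qquad\sigma^2=1/\{q(1-q)\},\qquad\gamma=0,\qquad\tau=1.$$

Newcomers to a risk set are also balanced, so $e_{c'}-e_c=o(1)f$. Therefore $n\{\Psi(\beta^*,c')-\Psi(\beta^*,c)\}$ equals the expected number of experimental events in $(c,c']$, minus $q\{\mu(c')-\mu(c)\}$, up to $o(\sqrt D)$. By (9), the slope of the drift automatically lies between
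$$b_-=-1/(1-q)\qquad\text{and}\qquad b_+=1/q .$$
Both values are attainable: take $B_n$ to be the participants under observation in one arm. They are consistently estimated by using the observed share of experimental events for $q$.

Suppose that the experimental share of the events occurring around $c^*$ tends to $q_0$. Then (11) holds with $\kappa=(q_0-q)/\{q(1-q)\}$, and
$$\frac{V_\kappa}V=1+\frac{(q_0-q)^2}{q(1-q)}.\tag{13}$$
The sandwich variance is thus too small whenever the current hazard ratio differs from the overall one. The factor can be as large as $1/\min(q,1-q)$.

Next, $W+b_+H$ and $W+b_-H$ are independent, with variances $\sigma^2/q$ and $\sigma^2/(1-q)$. Also $b_+/\sigma=\theta^{-1/2}$. Substituting into Theorems 3 and 4 gives the following.

*Corollary 1.* Among balanced trials with rare events and a given $q$, the infimum of the limiting coverage of the robust upper limit is
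$$\Phi(z_\alpha\sqrt q)\,\Phi(z_\alpha\sqrt{1-q}).$$
Suppose an upper limit must be asymptotically valid for all balanced trials with rare events, and $\ell=0$. When the hazards are in fact proportional with ratio $\theta$, the sharp critical value in the sense of Theorem 4 is given by
$$\frac{k^*}\sigma=\max\Big[z_\alpha,\ \sup_{0\le u<z_\alpha}\Big\{\frac u{\sqrt\theta}-\Phi^{-1}\Big(\frac\alpha{\Phi(-u)}\Big)\Big\}\Big].$$

Table 1 evaluates these formulas. The loss grows with the efficacy of the treatment.

*Table 1. Limiting coverage of the nominal 97.5% robust upper limit, and the sharp critical value in standard errors, for balanced trials with rare events.*

| Overall hazard ratio $\theta$ | Coverage, current hazard ratio 1 | Worst coverage, linear drift | Worst coverage, any drift | $k^*/\sigma$ under proportional hazards |
|---|---|---|---|---|
| 1 | 0.975 | 0.917 | 0.841 | 2.00 |
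| 1/2 | 0.968 | 0.871 | 0.823 | 2.49 |
| 1/4 | 0.942 | 0.810 | 0.777 | 3.32 |
| 1/9 | 0.880 | 0.732 | 0.709 | 4.95 |

### 5.2 An exact limit for a fixed number of events

When $D$ is small, we model the events in the two arms as independent Poisson processes $N_0$ and $N_1$. Their mean functions are continuous and have an unbounded sum, but are otherwise arbitrary. At the date $c^*$ their means are $D(1-q)$ and $Dq$. Let $D_1$ be the number of experimental events among the first $D$ events.

Fix $0\le j<D$, and suppose that $N_1(c^*)>j$ and $N_0(c^*)<D-j$. If the trial stops at or after $c^*$, the first inequality gives $D_1>j$. If it stops earlier, the second does. Hence
$$\Pr(D_1>j)\ge\Pi_j(q):=\Pr\{\mathrm{Poisson}(Dq)>j\}\,\Pr[\mathrm{Poisson}\{D(1-q)\}<D-j].$$
Equality holds if the control arm first accumulates mean $D(1-q)$, the experimental arm then accumulates mean $Dq$, and all later events are controls.

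The function $\Pi_j(q)$ increases strictly in $q$ and decreases in $j$. Following Buehler[15] (1957), let $\bar q(j)$ solve $\Pi_j(q)=1-\alpha$. Put $\bar q(j)=1$ if there is no solution or if $j=D$.

If $\bar q(D_1)<q$, then $D_1$ is at most the largest $j$ with $\Pi_j(q)>1-\alpha$, and this has probability below $\alpha$. Conversely, suppose a nondecreasing limit has a value at $j$ that lies below some $q<\bar q(j)$. Under the extremal intensities it fails with probability at least $1-\Pi_j(q)>\alpha$. We have shown the following.

*Theorem 5.* In the Poisson model, for every $D$ and all intensities, $\Pr\{q\le\bar q(D_1)\}\ge1-\alpha$. The function $\bar q$ is the smallest nondecreasing function of $D_1$ with this property.

## 6 Example

For illustration, we treat HPTN 084 as if its 40th infection had triggered the analysis, so that $D=40$ and $D_1=4$. The estimated hazard ratio is then $1/9$. The exact binomial upper 97.5% limit, which assumes a constant ratio, is 0.31.

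Suppose that efficacy had waned so far that the two arms had equal incidence at the analysis date. By (13) the variance would be $25/9$ times the sandwich value. The one-sided interim level 0.00033 used by Shao and Guo would then correspond to a limiting error probability of 0.02.

With no assumption on the intensities, Theorem 5 gives $40\,\bar q(4)\approx14.9$, and the upper 97.5% limit for the hazard ratio is 0.59.

These numbers cast no doubt on the efficacy of cabotegravir. Under the hypothesis of equal hazards the Cox model is correct, so the trial's test is unaffected. They show how much the stated precision of a time-averaged hazard ratio depends on assumptions about the period around the analysis date.

## 7 Discussion

In an event-driven trial, the robust CIs of Lin and Wei and of Shao and Guo are valid for the hazard ratio over the follow-up that happened to be observed. If this random quantity is the one of interest, Theorem 1 justifies current practice under C1–C3. If the target is fixed by the protocol, or if the standard error is meant to describe variation between replications of the trial, a correction is needed. Formula (13) shows that with rare events the correction is small for mild departures from proportional hazards, and large for a strong effect that wanes.

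Theorem 1 can be applied at each of several event-driven interim analyses. If (11) holds at each of them, the estimators are asymptotically linear, and the corrected residuals of Section 4.1 estimate their covariances. Boundaries can then be computed from these covariances as in Slud and Wei[16] (1982).

The results have several limitations. We have not treated weights or time-dependent covariates. Apart from Theorem 5 the results are asymptotic, and we have not studied the choice of $v$ or the small-sample behavior of $\hat\kappa$. The lower bound in Theorem 4 concerns the distance between the limit and the MPLE, not expected length. It uses laws whose hazards change abruptly in calendar time, and an analyst who is willing to assume (11) can use Theorem 2 instead. Finally, the limit $\bar\varphi_\epsilon$ serves to show that the bound is sharp, and its straightness check relies on only $O(\sqrt D)$ events. For trials as small as the example, Theorem 5 is the more practical choice.
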